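# THE QUANTUM QUERY COMPLEXITY OF SMOOTH NONCONVEX OPTIMIZATION UNDER WEAK LOCALIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine, within a factor $O(\log d)$, how many queries are needed to find an $\varepsilon$-global minimizer of an $L$-smooth function on $\mathbb R^d$ when a known compact set contains an $\varepsilon_{\rm loc}$-optimal point. For every such set, the answer is governed by one fractional covering number $\mathcal N$. The quantum complexity lies between the orders $\sqrt{\mathcal N}$ and $\sqrt{\mathcal N}\log d$, and both ends occur. The randomized complexity lies between the orders $\mathcal N$ and $\mathcal N\log d$. For a ball of radius $R$ we evaluate $\mathcal N$ up to absolute constants. This gives the exact base $\Lambda$ of the quantum complexity $\Lambda^{d/4}$, where $\Lambda\le LR^2/(4\bar\varepsilon)+1/2$ and $\bar\varepsilon=\varepsilon-\varepsilon_{\rm loc}$. The algorithm for the ball uses finite registers and function values only, and it returns a point of the ball. It improves by factors exponential in $d$ on both the recent quantum annealing guarantee and quantum search over a net.

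## 1 INTRODUCTION

A smooth function can hide its minimum in a small region, so global optimization has a cost exponential in the dimension. In this setting, a constant lost in the size of that region is raised to the power $d$. Bounds of the form $(CLR^2/\varepsilon)^{d/4}$, with different constants $C$ above and below, therefore leave an exponential gap. We close this gap for quantum and randomized algorithms.

**Weak localization.** We study the problem posed by Anonymous (2026). The algorithm knows a compact set $\Omega$ such that

$$f^\star_\Omega:=\min_\Omega f\le f^\star+\varepsilon_{\rm loc},\qquad f^\star:=\inf_{\mathbb R^d}f,\qquad \bar\varepsilon:=\varepsilon-\varepsilon_{\rm loc}>0. \tag{1}$$

It must find $\hat x$ with $f(\hat x)\le f^\star+\varepsilon$. Theorem 13 of that paper solves the case $\Omega=B(0,R)$ by quantum simulated annealing. With the spectral gap certified there, its query bound is at least $(8\kappa)^{8\kappa d}$, where $\kappa:=LR^2/\bar\varepsilon\ge1$.

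**From hidden wells to short descent paths.** An adversary can hide a well of depth $\varepsilon$ in a ball of radius $2\sqrt{\varepsilon/L}$. When $\varepsilon_{\rm loc}>0$, it can also centre a deeper well outside $\Omega$, so that only its flank meets $\Omega$. We show that these wells account for the whole difficulty. Every admissible objective has an associated well, and gradient descent started slightly inside it reaches the target in $O(\log d)$ steps.

For the ball, the resulting base is

$$\Lambda:=\max_{0\le t\le\sqrt{2\varepsilon_{\rm loc}/L}}\frac{(R+t)^2}{4\bar\varepsilon/L+2t^2}
=\begin{cases}\dfrac{LR^2}{4\bar\varepsilon}+\dfrac12,&\varepsilon_{\rm loc}\ge\dfrac{2\bar\varepsilon^2}{LR^2},\\[3mm]
\dfrac{(R\sqrt L+\sqrt{2\varepsilon_{\rm loc}})^2}{4\varepsilon},&\text{otherwise.}\end{cases} \tag{2}$$

We also put

$$M:=\Lambda^{d/2}\Big(1+\frac{\sqrt{d(\Lambda-1)}}{\Lambda}\Big)\ \text{ if }\Lambda>1,\qquad M:=1\ \text{ if }\Lambda\le1. \tag{3}$$

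**Contributions.** All implied constants in this paper are absolute.

1. *The ball, in all parameter ranges.* $O(\sqrt M\log d)$ quantum queries to $f$ suffice, and $\Omega(\sqrt M)-1$ are necessary even with a gradient oracle.
2. *Every compact domain.* The same bounds hold with a fractional covering number $\mathcal N$ in place of $M$. No convexity or regularity of the domain is needed. The randomized complexity is $\mathcal N$ within the same factor.
3. *The logarithm is necessary.* For every integer $n$ and all large $d$, there are two domains with $\mathcal N=n$ whose quantum complexities are $O(\sqrt n)$ and $\Omega(\sqrt n\log d)$.

**Roadmap.** Section 3 defines $\mathcal N$ and evaluates it for the ball. Section 4 analyzes free and projected descent paths, and Section 5 turns them into quantum algorithms. Section 6 gives the lower bounds. Section 7 states the main results, Theorems 9 and 10. The proofs are in the appendices.

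## 2 RELATED WORK

**Non-convex optimization.** Exponential lower bounds from hidden bumps go back to Nemirovski and Yudin (1983). Ma et al. (2019) prove a lower bound of about $(LR^2/(366\varepsilon))^{d/2}$ for small $\varepsilon$, for smooth functions that are strongly convex outside a ball. He and Zhang (2025) give a related bound, with an unspecified constant in the base. Our one-step inequality is a rearrangement of the known two-point inequality for smooth nonconvex functions (Wells, 1973; Taylor et al., 2017). We iterate it to identify the starting points from which descent succeeds, including for constrained minimizers with nonzero gradient.

**Annealing and sampling.** The closest work is Anonymous (2026), from which we take the problem and the oracle model. Olivucci et al. (2026) separate quantum from classical query complexity for continuous Gibbs sampling. Herman et al. (2025) study quantum advantage on structured nonconvex families. Our results concern the worst case and use no Markov chain.

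**Quantum algorithms for optimization.** Dürr and Høyer (1996) find the minimum of $n$ values with $O(\sqrt n)$ queries. Goćwin (2006) determines the quantum complexity of global optimization on Hölder classes in fixed dimension. For Lipschitz gradients the rate is $\varepsilon^{-d/4}$, with constants depending on $d$. Thus the exponent of $\varepsilon$ was known, and our contribution is the sharp joint dependence on dimension, domain and both accuracies.

The design that combines quantum search, local descent and Jordan's (2005) gradient estimator is due to Bulger (2005). We supply starting distributions and a path length that make this design nearly optimal. Our lower bounds use the hybrid method of Bennett et al. (1997), its application to chains of hidden directions by Garg et al. (2021), and the composition theorem of Lee et al. (2011).

## 3 PROBLEM FORMULATION AND ASSUMPTIONS

Let $d\ge2$. All balls are closed and Euclidean.

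**Assumption 1 (Smoothness).** *The gradient of $f:\mathbb R^d\to\mathbb R$ is $L$-Lipschitz.*

**Assumption 2 (Weak localization).** *Eq. (1) holds for a known nonempty compact set $\Omega$ and known $0\le\varepsilon_{\rm loc}<\varepsilon$.*

### 3.1 Wells and the covering number

Call $z\in\mathbb R^d$ *admissible* if $\operatorname{dist}(z,\Omega)^2\le2\min\{\varepsilon_{\rm loc},\bar\varepsilon\}/L$. Its *well* is

$$W_z:=B(z,\rho(z)),\qquad \rho(z)^2:=4\bar\varepsilon/L+2\operatorname{dist}(z,\Omega)^2. \tag{4}$$

Define $\mathcal N\in[1,\infty)$ by

$$\frac1{\mathcal N}:=\max_\mu\ \inf_{z\text{ admissible}}\mu(W_z), \tag{5}$$

where $\mu$ ranges over probability measures on the union of the wells. This union is compact, and each map $\mu\mapsto\mu(W_z)$ is weakly upper semicontinuous, so the maximum is attained.

For $\varepsilon_{\rm loc}=0$, $\mathcal N$ is the usual fractional covering number of $\Omega$ by balls of radius $2\sqrt{\varepsilon/L}$. See Artstein-Avidan and Slomka (2015) for this notion and its duality with packing.

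**Proposition 1 (The ball).** *If $\Omega=B(0,R)$, then $\mathcal N=\Theta(M)$.*

Outside Section 7, we divide $f,\varepsilon,\varepsilon_{\rm loc}$ by $L$ and assume $L=1$. For the ball we also rescale to $R=1$. Neither change affects $\mathcal N$, $\Lambda$ or $M$.

### 3.2 Oracle and discretization model

An algorithm fixes a finite set of possible query and output points, and a finite precision. The oracles $\mathcal O_f$ and $\mathcal O_{\nabla f}$ add the rounded value or gradient to a register long enough to hold it.

Let $\mathsf Q$ be the least worst-case number of quantum queries that yields $f(\hat x)\le f^\star+\varepsilon$ with probability at least $2/3$, for every $f$ satisfying Assumptions 1 and 2. Let $\mathsf R$ be its classical randomized analogue. In these definitions, queries and outputs may lie outside $\Omega$.

## 4 DESCENT PATHS: FREE AND PROJECTED

Fix a minimizer $y$ of $f$ on $\Omega$, and put $z:=y-\nabla f(y)$ and $s:=\|\nabla f(y)\|$. We measure progress by the distance to $z$, which need not lie in $\Omega$.

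**Lemma 2 (One step).** *We have $\operatorname{dist}(z,\Omega)=s\le\sqrt{2\varepsilon_{\rm loc}}$. For every $x\in\mathbb R^d$,*

$$\|x-\nabla f(x)-z\|^2\le2\|x-z\|^2-2s^2-4\big(f(x)-f^\star_\Omega\big). \tag{6}$$

Set $K:=\lceil16\ln(2d+1)\rceil$ and $\gamma:=\bar\varepsilon/(48d)$. A path $x_0,\dots,x_K$ is *successful* if

$$\min_{k\le K}f(x_k)\le f^\star_\Omega+\bar\varepsilon-\gamma. \tag{7}$$

**Free path.** Draw $X$ from a maximizer $\mu$ in Eq. (5), and independently draw $\xi$ uniformly from $\{\pm1\}^d$. Let

$$x_0=X+(\sqrt{\bar\varepsilon}/d)\,\xi,\qquad x_{k+1}=x_k-\nabla f(x_k).$$

**Lemma 3 (Free descent).** *The free path is successful with probability at least $3/(32\mathcal N)$.*

**Projected path.** The free path may leave $\Omega$. For the unit ball, we can stay inside at the same cost.

Let $\Lambda(\delta)$ and $M(\delta)$ be the values of Eqs. (2) and (3) when $\bar\varepsilon$ is replaced by $\delta$ and $\varepsilon_{\rm loc}$ is held fixed. When $\Lambda(\delta)>1$, we have $\delta<1/2$, and we define

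$$s_0:=\min\{2\delta,\sqrt{2\varepsilon_{\rm loc}}\},\quad A:=1+s_0,\quad \rho_0^2:=4\delta+2s_0^2,\quad r^2:=A^2-\rho_0^2. \tag{8}$$

Then $\Lambda(\delta)=A^2/\rho_0^2$ and $0<r^2=1-s_0^2-2(2\delta-s_0)<1$. Let $\mu_\delta$ be the equal mixture of the uniform distributions on $B(0,r)$ and on its boundary sphere.

Choose $\delta$ so that $\Lambda(\delta)=\max\{1,\Lambda\}/(1-1/d)$. With $P$ the projection onto $\Omega$, let

$$x_0\sim\mu_\delta,\qquad x_{k+1}=P\big(x_k-\nabla f(x_k)\big).$$

**Lemma 4 (Projected descent).** *Such a $\delta$ exists, and the projected path is successful with probability at least $c/M$, for an absolute constant $c>0$.*

Projection can increase the distance to $z$, so this does not follow from Lemma 3. The proof uses the curvature of the sphere and the particular radius $r$.

## 5 QUANTUM MULTISTART ON A FINITE GRID

We first record the form of Jordan's estimator that we need.

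**Lemma 5 (Gradients from values).** *Suppose $\|\nabla f(x)\|\le G$ for a known $G$. Let $0<\tau<G$ and $\chi\in(0,1)$. Two queries to $\mathcal O_f$ give an estimate of $\nabla f(x)$ with Euclidean error at most $\tau$, with probability at least $1-\chi$. The required precision in bits is logarithmic in $d,G,1/\tau,1/\chi$.*

**Minimum finding.** We use Theorem 49 of van Apeldoorn et al. (2020). Suppose a circuit $U$ prepares a random variable $Y$ with finite ordered range, and $\Pr[Y\le t]\ge p$, where $p$ is known and $t$ need not be. Then $O(p^{-1/2})$ uses of $U$ and $U^{-1}$ return a value in the range of $Y$ that is at most $t$ with probability at least $3/4$. The number of other gates per use is linear in the number of qubits.

**Algorithm.** A trial generates a rounded descent path and records the least pair (rounded value, point), in lexicographic order. Apply minimum finding to the trial. Repeat $O(\log(2/p_f))$ times and keep the least pair.

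**Theorem 6 (Quantum multistart).** *Suppose one of the two paths is successful with probability at least a known $p$. For every $p_f\in(0,1)$, the algorithm returns $\hat x$ with $f(\hat x)\le f^\star_\Omega+\bar\varepsilon$ with probability at least $1-p_f$. It makes*

$$O\big(p^{-1/2}\log d\,\log(2/p_f)\big)$$

*queries to $\mathcal O_f$ and none to $\mathcal O_{\nabla f}$. Classically, $O(p^{-1}\log d\,\log(2/p_f))$ value and gradient queries suffice.*

*For the projected path, $\hat x\in\Omega$. The number of one- and two-qubit gates per query is then polynomial in $d$ and in the bit lengths of the parameters and oracle answers.*

## 6 QUERY LOWER BOUNDS

**The wells can be hidden.** The radii in Eq. (4) are exactly those available to an adversary.

**Proposition 7.** *For every compact domain,*

$$2\mathsf Q+1\ge\sqrt{2\mathcal N/3},\qquad \mathsf R+1\ge2\mathcal N/3.$$

*Under the additional promise $\nabla f(0)=0$, both bounds hold with $\mathcal N-1$ in place of $\mathcal N$.*

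The last sentence covers the model of Anonymous (2026), in which a bound $G_0\ge\|\nabla f(0)\|$ is also supplied.

**The cost of descent.** A single well can be recognized with one query inside it. We construct a background that conceals the well for $\Omega(\log d)$ queries.

**Proposition 8.** *Let $\varepsilon=1/4$ and $\varepsilon_{\rm loc}=0$. There is an absolute $d_0$ such that, for all $d\ge d_0$ and integers $n\ge1$, two domains with $\mathcal N=n$ have respectively $\mathsf Q=O(\sqrt n)$ and $\mathsf Q=\Omega(\sqrt n\log d)$. The first consists of $n$ points and the second of $n$ unit balls.*

## 7 FROM LOCAL DESCENT TO GLOBAL OPTIMIZATION

We return to general $L$ and $R$. Since $f^\star_\Omega+\bar\varepsilon\le f^\star+\varepsilon$, Lemma 3, Theorem 6 and Propositions 7 and 8 give the general result.

**Theorem 9 (Every compact domain).** *Under Assumptions 1 and 2,*

$$\tfrac12\big(\sqrt{2\mathcal N/3}-1\big)\le\mathsf Q\le C\sqrt{\mathcal N}\log d,\qquad \tfrac23\mathcal N-1\le\mathsf R\le C\mathcal N\log d,$$

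*for an absolute constant $C$. Neither quantum bound can be improved in order as a function of $\mathcal N$ and $d$.*

For the ball, we use Lemma 4 in Theorem 6, and Proposition 1 in Proposition 7.

**Theorem 10 (Quantum global optimization on a localizing ball).** *Let Assumptions 1 and 2 hold with $\Omega=B(0,R)$, and let $M$ be given by Eqs. (2) and (3). For every $p_f\in(0,1)$, a finite-register quantum algorithm returns $\hat x\in\Omega$ with $\Pr[f(\hat x)\le f^\star+\varepsilon]\ge1-p_f$, using*

$$O\big(\sqrt M\,\log d\,\log(2/p_f)\big) \tag{9}$$

*queries to $\mathcal O_f$ alone. Conversely, success probability $2/3$ requires $\Omega(\sqrt M)-1$ queries, even with both oracles and with queries and outputs anywhere in $\mathbb R^d$.*

**Comparison with earlier bounds.** Let $\kappa=LR^2/\bar\varepsilon\ge2$ and fix $p_f$. Then Eq. (9) is

$$O\big((\kappa/4+1/2)^{d/4}\,d^{1/4}\log d\big).$$

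In the notation of Anonymous (2026), the annealing bound contains $\underline\delta^{-1/2}\ge e^{\beta\widehat D_R}$. There $\widehat D_R\ge2LR^2$ and $\beta\ge(4d/\bar\varepsilon)\log(8\kappa)$, so this factor is at least $(8\kappa)^{8\kappa d}$.

Search over a net is a stronger baseline. Take $\varepsilon_{\rm loc}=0$ and $\kappa\ge4$. Quadratic objectives force the net to have covering radius at most $\sqrt{2\varepsilon/L}$, and hence at least $(\kappa/2)^{d/2}$ points. The Dürr–Høyer cost is then at least of order $(\kappa/2)^{d/4}$. Here $\Lambda=\kappa/4$, so Eq. (9) saves a factor $\Omega(2^{d/4}/(d^{1/4}\log d))$.

**Scope.** These are worst-case results. Annealing may be faster on a subclass with a large known gap. For a general domain, the measure in Eq. (5) costs no queries, but we do not claim that it can be sampled efficiently. The case $n=1$ of Proposition 8 shows that $\log d$ cannot be deleted from Eq. (9). We do not know whether it is needed on a single ball with $M$ large.

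## AI USE STATEMENT

This paper, including its proofs, was written by an AI system.

## REPRODUCIBILITY STATEMENT

No experiments or numerical computations are used. The appendices prove the results, and the external quantum query theorems are stated where they are applied.

## A PROOFS FOR THE GEOMETRY OF THE BALL

Here $L=R=1$. The derivative of $(1+t)^2/(4\delta+2t^2)$ has the sign of $2\delta-t$. This proves the closed form in Eq. (2), the identity $\Lambda(\delta)=A^2/\rho_0^2$, and the bound $\Lambda(\delta)\le\frac1{4\delta}+\frac12$.

When $\Lambda(\delta)>1$, define $\theta\in(0,\pi/2)$ by $\rho_0=A\sin\theta$. Then

$$r=A\cos\theta,\qquad M(\delta)=\frac{1+\sqrt d\,\sin\theta\cos\theta}{\sin^d\theta}. \tag{10}$$

### A.1 Caps

We include the proof of a standard estimate.

**Lemma 11.** *For $n\ge1$ and $0<\theta\le\pi/2$, a cap of angular radius $\theta$ on $S^n$ has normalized measure*

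$$\sigma_n(\theta)=\Theta\Big(\frac{\sin^n\theta}{1+\sqrt n\cos\theta}\Big).$$

*The part of the unit ball of $\mathbb R^d$ with $x_1\ge\cos\theta$ has relative volume $\sigma_{d+1}(\theta)$.*

*Proof.* We have $\sigma_n(\theta)=c_n\int_0^\theta\sin^{n-1}t\,dt$ with $c_n=\Theta(\sqrt n)$. Substituting $\sin t=u^{1/n}\sin\theta$ gives

$$\sigma_n(\theta)=\frac{c_n}n\sin^n\theta\int_0^1\big(1-u^{2/n}\sin^2\theta\big)^{-1/2}du.$$

The expression in parentheses is at least $\max\{\cos^2\theta,(1-u^2)/n\}$. For $u\ge1/2$, it is at most $\cos^2\theta+2/n$. So the integral is $\Theta(\sqrt n/(1+\sqrt n\cos\theta))$.

Slicing the solid cap shows that its volume is proportional to $\int_0^\theta\sin^dt\,dt$, which gives the last claim. □

### A.2 Mass of the starting region

Consider pairs $(y,s)$ of two kinds: $s=0$ and $\|y\|\le1$, or $0<s\le\sqrt{2\varepsilon_{\rm loc}}$ and $\|y\|=1$. Put $z=(1+s)y$ and

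$$V(x):=\|x-z\|^2-s^2,\qquad U:=\begin{cases}4\delta,&s=0,\\4\delta+2s_0s-s_0^2,&s>0.\end{cases} \tag{11}$$

Note that $V\ge0$ on $\Omega$.

**Lemma 12.** *If $\Lambda(\delta)>1$, then $\mu_\delta\{V\le U\}\ge c/M(\delta)$ for every such pair, with $c>0$ absolute.*

*Proof.* Put $m:=r^2/A=r\cos\theta$ and $\bar V(s):=1+r^2-2m+2s(1-m)$. Eq. (8) gives

$$\bar V(s_0)=4\delta+s_0^2,\qquad 1-m=s_0+2(2\delta-s_0)/A.$$

Therefore, for $0\le s\le\sqrt{2\varepsilon_{\rm loc}}$,

$$\bar V(s)=4\delta+2s_0s-s_0^2+\frac4A(2\delta-s_0)(s-s_0)\le4\delta+2s_0s-s_0^2. \tag{12}$$

The inequality holds because either $s_0=2\delta$, or $s\le s_0<2\delta$.

*Case $s>0$.* If $\|x\|=r$ and $\langle x,y\rangle\ge m$, then $V(x)\le\bar V(s)\le U$. These points form a cap of angular radius $\theta$. Its measure is $\sigma_{d-1}(\theta)=\Omega(1/M(\delta))$, by Lemma 11 and Eq. (10).

*Case $s=0$.* The volume of $B(y,2\sqrt\delta)\cap B(0,r)$ is nonincreasing in $\|y\|$, as one sees on each line parallel to $y$. So assume $\|y\|=1$.

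A point of the lens $B(0,r)\cap B(Ay,\rho_0)$ satisfies

$$\|x\|^2\le r^2,\qquad \|x\|^2-2A\langle x,y\rangle\le-r^2.$$

Adding these with weights $1-1/A$ and $1/A$ gives $\|x-y\|^2\le\bar V(0)\le4\delta$. Thus the lens lies in $\{V\le U\}$.

The hyperplane $\langle x,y\rangle=m$ splits the lens into a cap of $B(0,r)$ of angle $\theta$ and a cap of $B(Ay,\rho_0)$ of angle $\pi/2-\theta$. Its volume relative to $B(0,r)$ is

$$\sigma_{d+1}(\theta)+\tan^d\theta\;\sigma_{d+1}(\tfrac\pi2-\theta)
=\Theta\left(\sin^d\theta\left[\frac{\sin\theta}{1+\sqrt d\cos\theta}+\frac{\cos\theta}{1+\sqrt d\sin\theta}\right]\right).$$

The bracket is at least $(\sin^2\theta+\cos^2\theta)/(1+\sqrt d\sin\theta\cos\theta)$. Eq. (10) completes the proof. □

### A.3 The covering number

*Proof of Proposition 1.* If $\Lambda\le1$, every well contains the origin, so $\mathcal N=1=M$. Otherwise take $\delta=\bar\varepsilon$.

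Every admissible centre has the form $z=(1+s)y$ above. Since $U\le4\delta+s^2$, we have $\{V\le U\}\subseteq W_z$. Lemma 12 gives $\mathcal N=O(M)$.

For the converse, note that $s_0\le2\delta\le\sqrt{2\delta}$ and $s_0\le\sqrt{2\varepsilon_{\rm loc}}$. So every $z\in B(0,A)$ is admissible, and $W_z\subseteq B(z,\rho_0)$. Fix a point $x$.

- If $z$ is uniform in $B(0,A)$, then $\Pr[x\in W_z]\le(\rho_0/A)^d=\sin^d\theta$.
- If $z$ is uniform on the sphere of radius $A$, then $x\in W_z$ forces $x\neq0$ and $\angle(x,z)\le\theta$. So $\Pr[x\in W_z]\le\sigma_{d-1}(\theta)$.

Averaging over $x\sim\mu$ in Eq. (5) gives $\mathcal N\ge\max\{\sin^{-d}\theta,\,1/\sigma_{d-1}(\theta)\}=\Omega(M)$. □

## B PROOFS FOR THE DESCENT PATHS

Write $\Delta_k:=f(x_k)-f^\star_\Omega$.

### B.1 The one-step inequality

*Proof of Lemma 2.* Put $g=\nabla f(x)$. Apply the smoothness bounds at $x$ and at $y$, and complete the squares. For every $w$,

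$$f(x)+\tfrac12\|g\|^2-\tfrac12\|w-x-g\|^2\ \le\ f(w)\ \le\ f(y)-\tfrac12s^2+\tfrac12\|w-z\|^2.$$

For $w\in\Omega$ we have $f(w)\ge f(y)$, so $\|w-z\|\ge s$, with equality at $w=y$. Taking $w=z$ gives $s^2/2\le f(y)-f^\star\le\varepsilon_{\rm loc}$.

Taking $w=(x+g+z)/2$ gives

$$4\big(f(x)-f(y)\big)+2s^2+2\|g\|^2\le\|x+g-z\|^2.$$

The right side equals $2\|x-z\|^2+2\|g\|^2-\|x-g-z\|^2$, which proves Eq. (6). □

### B.2 Free descent

*Proof of Lemma 3.* Put $a=\sqrt{\bar\varepsilon}/d$, $t=\sqrt{2\bar\varepsilon}$ and $\rho^2=4\bar\varepsilon+2s^2=2(s^2+t^2)$. Let $z'$ be the point of the segment $[y,z]$ at distance $\min\{s,t\}$ from $y$. By Lemma 2, $\operatorname{dist}(z',\Omega)=\min\{s,t\}$ and $z'$ is admissible. Write $\rho'=\rho(z')$.

*Step 1: entering the well with a margin.* With probability at least $1/\mathcal N$, the vector $v=X-z'$ has norm at most $\rho'$. Condition on such a $v$.

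The symmetric variable $S=\langle v,\xi\rangle$ satisfies $\mathbb ES^2=\|v\|^2$ and $\mathbb ES^4\le3\|v\|^4$. The Paley–Zygmund inequality gives $\Pr[S\le-\|v\|/2]\ge3/32$. On this event,

$$\|x_0-z'\|^2\le\|v\|^2-a\|v\|+a^2d\le\rho'^2-a\rho'+a^2d\le(\rho'-a/4)^2.$$

We used $a\le\rho'$ and $a^2d=a\sqrt{\bar\varepsilon}\le a\rho'/2$.

*Step 2: initial slack.* Let $e_k:=\rho^2-\|x_k-z\|^2$. If $s\le t$, then $z'=z$ and $\rho'=\rho\le\sqrt{8\bar\varepsilon}$, so $e_0\ge\rho a/4\ge\rho^2/(12d)$.

If $s>t$, then $\rho'=2t$ and $\|x_0-z\|\le s+t-a/4$. Hence

$$e_0\ge(s-t)^2+\frac{sa}4=(s-t)^2+\frac{2st}{8\sqrt2\,d}\ge\frac{s^2+t^2}{8\sqrt2\,d}\ge\frac{\rho^2}{24d}.$$

Since $4\gamma\le\rho^2/(48d)$, both cases give $e_0-4\gamma\ge\rho^2/(48d)$.

*Step 3: doubling.* If $\Delta_k>\bar\varepsilon-\gamma$, Eq. (6) gives $e_{k+1}-4\gamma\ge2(e_k-4\gamma)$. As $2^K\ge48d$, an unsuccessful path would have $e_K>\rho^2$. This is impossible. □

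### B.3 Projected descent

*Proof of Lemma 4.*

*Step 1: the choice of $\delta$.* The function $\Lambda(\cdot)$ is continuous and strictly decreasing, and tends to infinity at $0$. Also $\Lambda((1-1/d)\bar\varepsilon)\le\Lambda/(1-1/d)$. So $\delta$ exists and $\delta\le(1-1/d)\bar\varepsilon$.

The value $M$ is given by the fraction in Eq. (10) at $\sin^2\theta=1/\max\{1,\Lambda\}$. Passing to $\delta$ multiplies $\sin^2\theta$ by $1-1/d$. This increases $\sin^{-d}\theta$ by a factor at most $2$, and $\cos\theta$ by at most $d^{-1/2}$. Thus $M(\delta)\le4M$.

By Lemma 2, $y=Pz$. So $(y,s)$ is a pair as in Appendix A.2, and $z=(1+s)y$. Write $V_k=V(x_k)$. By Lemma 12, it suffices to show that $V_0\le U$ implies success.

*Step 2: the effect of projection.* For $v\ge0$, let

$$\Gamma(v):=v+\max_{0\le t\le v/2}(2st-t^2)=v+s^2-(s-v/2)_+^2.$$

This function is concave and strictly increasing, and $\Gamma(0)=0$. We claim that

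$$\Gamma(V(Pw))\le\|w-z\|^2\qquad\text{for all }w. \tag{13}$$

For $s=0$, this is nonexpansiveness of $P$. For $w\in\Omega$, it follows from $\|w-z\|^2=V(w)+s^2$.

In the remaining case, $w=(1+\lambda)x$ with $\|x\|=\|y\|=1$ and $\lambda>0$. Then $v:=V(x)=2(1+s)(1-\langle x,y\rangle)$, so $\langle x,x-z\rangle=v/2-s$. Therefore

$$\|w-z\|^2=v+s^2+2\lambda(v/2-s)+\lambda^2\ge\Gamma(v).$$

This proves Eq. (13). Together with Eq. (6), it gives

$$0\le\Gamma(V_{k+1})\le2V_k-4\Delta_k. \tag{14}$$

*Step 3: invariance.* We have

$$\Gamma(U)\ge2U-4\delta. \tag{15}$$

If $U\le4\delta$, this follows from $\Gamma(U)\ge U$. Otherwise $s_0\le2\delta<U/2$, and we take $t=s_0$ in the definition of $\Gamma$. Also $2\delta<U\le4\delta(1+s)$, because $s_0\le2\delta<1$.

Put $\eta=1/(2d)$. Suppose that $V_0\le U$ and $\Delta_k>(1+\eta)\delta$ for all $k\le K$. Eqs. (14) and (15) give $2\delta<V_k\le U$ for all $k\le K$, by induction. Concavity then gives

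$$\frac{\Gamma(U)}U\,V_{k+1}\le2V_k-4(1+\eta)\delta\qquad(k<K). \tag{16}$$

*Step 4: contradiction when $s<7$.* Let $\alpha=2\delta/U\in(1/16,1)$ and $w_k=1-V_k/U\in[0,1]$. Eqs. (15) and (16) give $(1-\alpha)w_{k+1}\ge w_k+\alpha\eta$. Hence

$$w_{k+1}+\eta\ge\tfrac{16}{15}(w_k+\eta).$$

It follows that $w_K+\eta>e^{K/16}\eta\ge1+\eta$, contradicting $w_K\le1$.

*Step 5: contradiction when $s\ge7$.* Take $t=\min\{s,U/2\}$ in the definition of $\Gamma$, and use $U\le2(1+s)$. This gives

$$\frac{\Gamma(U)}U\ge1+\min\Big\{\frac{s^2}U,\frac s2\Big\}\ge1+\frac{s^2}{2(1+s)}\ge\frac{1+s}2.$$

By Eq. (16), $V_{k+1}\le4V_k/(1+s)$. So $V_5\le4^6\delta/(1+s)^4\le\delta$, contradicting $V_5>2\delta$.

Some $k\le K$ therefore has $\Delta_k\le(1+\eta)(1-1/d)\bar\varepsilon\le\bar\varepsilon-\gamma$. □

## C PROOFS FOR THE FINITE-REGISTER ALGORITHM

### C.1 Gradient estimation

*Proof of Lemma 5.* Let $m=\lceil d/\chi\rceil+1$, and let $n$ be the least power of two with $n\ge4Gm\sqrt d/\tau$. Prepare the uniform superposition over $j\in\{0,\dots,n-1\}^d$. By computing and uncomputing a rounded value $\hat f$, apply the phase

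$$\exp\big(2\pi i\,\hat f(x+hj)/(4Gh)\big).$$

Take the rounding error to be at most $h^2$. By smoothness, the phase angle differs from $2\pi\langle\nabla f(x),j\rangle/(4G)$, up to a global constant, by at most $2\pi h(dn^2/2+1)/(4G)$. Choose a dyadic $h$ that makes this at most $\chi/4$.

For the exactly linear phase, an inverse Fourier transform on each coordinate performs phase estimation of $\partial_if(x)/(4G)\in[-1/4,1/4]$. The error modulo one exceeds $m/n$ with probability at most $1/(2(m-1))$ (Brassard et al., 2002, Theorem 11). As $m/n<1/4$, there is no wraparound.

A union bound gives gradient error at most $4G\sqrt d\,m/n\le\tau$, except with probability $\chi/2$. The phase error changes this probability by at most $\chi/2$. □

### C.2 Rounding and amplification

*Proof of Theorem 6.* For either exact path, $\|x_0-y\|\le\operatorname{diam}\Omega+5\sqrt{\bar\varepsilon}$. Each step has length at most the current gradient norm, so that norm at most doubles. All points within distance one of the path therefore lie in a known box and have gradient norm at most

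$$G:=2^K\big(\sqrt{2\varepsilon_{\rm loc}}+\operatorname{diam}\Omega+5\sqrt{\bar\varepsilon}\big)+1.$$

Set $\tau:=2^{-K-1}\min\{1,\gamma/(4G)\}$.

*The trial.* Use finitely many random bits to draw a grid point $\tilde x_0$. Choose its law so that it can be coupled to $x_0$ with $\|\tilde x_0-x_0\|\le\tau$, except with probability $p/2$.

At each step, estimate the gradient to accuracy $\tau/2$ by Lemma 5 with $\chi=1/(2K)$. Carry out the update with arithmetic error at most $\tau/2$. Clip free iterates to the box, and round projected iterates toward zero so that they stay in $\Omega$. Store the value at each iterate with error at most $\gamma/4$.

*Its success probability.* With probability at least $p/2$, the coupling holds and the exact path is successful. Conditional on this, all gradient estimates are accurate with probability at least $1/2$. Indeed, the exact update map is 2-Lipschitz, so until an estimate fails we have

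$$\|\tilde x_k-x_k\|\le(2^{k+1}-1)\tau\le\min\{1,\gamma/(4G)\},$$

and Lemma 5 applies at the next step.

Thus, with probability at least $p/4$, the least stored value is at most $f^\star_\Omega+\bar\varepsilon-\gamma/2$. In every branch, a point whose stored value meets this threshold has true value at most $f^\star_\Omega+\bar\varepsilon$.

*Amplification.* Deferring measurements makes the trial a unitary circuit with $O(K)$ queries. Minimum finding and repetition give the quantum bound. Classically, use $\mathcal O_{\nabla f}$ and take the best of $O(p^{-1}\log(2/p_f))$ trials.

*Gates.* A sample from $\mu_\delta$ is a normalized Gaussian vector times $r$ or $ru^{1/d}$, with $u$ uniform on $[0,1]$. It can be generated to the required accuracy with $\operatorname{poly}(d,\log(1/\tau),\log(1/p))$ gates, and $\log(1/p)=O(d\log(2+\Lambda))$. The other operations are fixed-point arithmetic, phase rotations and Fourier transforms. □

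## D PROOFS OF THE LOWER BOUNDS

We use the hybrid inequality of Bennett et al. (1997). Suppose that two runs of an algorithm use oracles that agree, at query $k$, outside a set $S_k$. Let $\psi_k$ be the state of the first run just before that query, and let $\Pi_S$ project onto queries in $S$. By telescoping, the final states differ in norm by at most

$$2\sum_k\|\Pi_{S_k}\psi_k\|. \tag{17}$$

### D.1 Hiding a well

*Proof of Proposition 7.*

*Step 1: a distribution on wells.* Fix $q>1/\mathcal N$. The weakly compact sets $\{\mu:\mu(W_z)\ge q\}$ have empty intersection. So finitely many of them, with centres $z_i$, already have empty intersection.

Points have only finitely many membership patterns in these wells. The finite minimax theorem therefore gives a probability vector $\nu$ with

$$\sum_i\nu_i\mathbf 1[x\in W_{z_i}]\le q\qquad\text{for all }x\in\mathbb R^d.$$

A finite family of compact sets with empty intersection keeps this property after a small enlargement. So the same bound holds for the balls $B(z_i,\rho_i)$ with $\rho_i^2=\rho(z_i)^2+4\tau$, for some $\tau>0$.

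*Step 2: the objectives.* Define $\phi_{z,\rho}(x)=\varphi(\|x-z\|)$, where

$$\varphi(t)=\begin{cases}t^2/2-\rho^2/4,&t\le\rho/2,\\-(\rho-t)_+^2/2,&t\ge\rho/2.\end{cases}$$

Its gradient is continuous, and its Hessian eigenvalues $\varphi''(t)$ and $\varphi'(t)/t$ lie in $[-1,1]$ on each piece. So it is 1-smooth. Its minimum is $-\rho^2/4$, and $\varphi(t)\le t^2/2-\rho^2/4$ for all $t$.

Choose at least $1/q$ disjoint balls $B(c_j,2\sqrt{\varepsilon+\tau})$ that avoid $\Omega$, the origin and all the enlarged wells. Draw $i\sim\nu$ and an independent uniform $j$, and put

$$f=\phi_{z_i,\rho_i}+\phi_{c_j,\,2\sqrt{\varepsilon+\tau}}.$$

The supports are disjoint, so $f$ is 1-smooth. With $s_i=\operatorname{dist}(z_i,\Omega)$, the first well has depth $\bar\varepsilon+\tau+s_i^2/2\le\varepsilon+\tau$. Hence

$$f^\star=-\varepsilon-\tau,\qquad f^\star_\Omega\le s_i^2/2-\rho_i^2/4=-\bar\varepsilon-\tau=f^\star+\varepsilon_{\rm loc}.$$

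So Assumption 2 holds. Every $\varepsilon$-minimizer has negative value and lies in the support $S$ of $f$. Each fixed point lies in $S$ with probability at most $q$.

*Step 3: comparison with the zero function.* Run a $T$-query quantum algorithm on the zero function. At each query and at the output, the expected squared amplitude on $S$ is at most $q$. Eq. (17) and the triangle inequality in $L^2$ give $\sqrt{2/3}\le(2T+1)\sqrt q$.

A classical algorithm can succeed only if one of its queries, or its output, in the run on the zero function lies in $S$. Thus $2/3\le(T+1)q$. Now let $q\downarrow1/\mathcal N$.

For the last claim we may assume $\mathcal N>1$ and $q<1$. Conditioning on $0\notin S$ ensures $\nabla f(0)=0$. It replaces $q$ by $q/(1-q)$, which tends to $1/(\mathcal N-1)$. □

### D.2 Planting a well under a background

The next construction adapts the convex-envelope extension formula of Azagra et al. (2018).

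**Lemma 13.** *Let $f_0\ge0$ be 1-smooth, $z\in\mathbb R^d$ and $D>0$. There is a 1-smooth $f_1$ with $\min f_1=f_1(z)=-D$ that has the same value and gradient as $f_0$ at every $x$ satisfying*

$$E(x):=\|x+\nabla f_0(x)-z\|^2-2\|\nabla f_0(x)\|^2-4f_0(x)\ge4D.$$

*Proof.* The functions

$$h_0(w)=f_0(w)+\tfrac12\|w\|^2,\qquad h_1(w)=\tfrac12\|w-z\|^2-D+\tfrac12\|w\|^2$$

are convex and 2-smooth, and both are at least $\frac12\|w\|^2-D$. Their conjugates are therefore finite and $\frac12$-strongly convex, and so is the maximum of the conjugates. Its conjugate $h$ is the largest convex minorant of $\min\{h_0,h_1\}$, and is 2-smooth.

Put $f_1=h-\frac12\|\cdot\|^2$. Cocoercivity of $\nabla h$ shows that $f_1$ is 1-smooth. Moreover, $-D\le f_1(w)\le\frac12\|w-z\|^2-D$.

Let $g=\nabla f_0(x)$. The tangent plane of $h_0$ at $x$ lies below $h_1$ exactly when

$$f_0(x)+\tfrac12\|g\|^2+D\le\tfrac12\|w-x-g\|^2+\tfrac12\|w-z\|^2\qquad\text{for all }w.$$

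Minimizing over $w$ shows that this is the condition $E(x)\ge4D$. In that case $h$ lies between this plane and $h_0$. So $h$ and $h_0$ agree in value and gradient at $x$. □

### D.3 The logarithmic factor

*Proof of Proposition 8.* The background is a truncated form of the chain quadratic of Nesterov (2004).

*Step 1: construction.* Let $T=\lfloor(\ln d)/100\rfloor$, with $d$ large. Define $z_0=0$ and $z_{i+1}=102z_i-z_{i-1}$, choosing $z_1>0$ so that $\sum_{i=1}^Tz_i^2=1$. This sequence is increasing. Put

$$\lambda_i=\frac{z_i-z_{i-1}}{100},\qquad b=\lambda_1\ge102^{-T-1},\qquad \zeta=\frac{b^2}{2\sqrt T}.$$

Then $\lambda_i>0$, $b\le1$ and $\lambda_{i+1}-\lambda_i=z_i$.

For an orthonormal frame $u_1,\dots,u_T$, let $z=\sum_iz_iu_i$, $t_i=\langle x,u_i\rangle$ and $t_0=b$. Define

$$\omega=\zeta(1+\|x\|^2),\qquad \ell_i=t_{i-1}-t_i-\omega,\qquad p_i=(\ell_i)_+,\qquad f_0(x)=\frac1{200}\sum_{i=1}^Tp_i^2.$$

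*Step 2: smoothness and support.* Put $S=b^2+\|x\|^2$ and $I=\{i:\ell_i>0\}$. Since $\sum_i(t_{i-1}-t_i)^2\le4S$,

$$\|p\|\le2\sqrt S,\qquad \zeta\sqrt{|I|}\,\sqrt{1+\|x\|^2}\le2. \tag{18}$$

In particular, $f_0$ and its gradient vanish for $\|x\|\ge2/\zeta$.

The matrix $J$ with rows $\nabla\ell_i$, $i\in I$, has norm at most $2+2\zeta\|x\|\sqrt{|I|}\le6$. Eq. (18) also gives $2\zeta\sum_ip_i\le8$. The gradient $g=\nabla f_0$ is locally Lipschitz, and almost everywhere

$$\nabla^2f_0=\tfrac1{100}\Big(J^\top J-2\zeta\sum_ip_i\cdot\mathrm{Id}\Big).$$

So $f_0$ is 1-smooth. Moreover, $\|g\|\le0.12\sqrt S$ and $f_0\le0.02S$, which give

$$2\|x\|\|g\|+\|g\|^2+4f_0\le S/2. \tag{19}$$

*Step 3: concealing a well at $z$.* Suppose $|t_T|\le\omega/3$. Differentiating $f_0$ gives

$$-\langle z,g\rangle=\sum_i\lambda_ip_i+\frac\zeta{50}\langle z,x\rangle\sum_ip_i.$$

The last term has absolute value at most $0.04\sqrt T\,\omega$. Using $p_i\ge\ell_i$ and summing by parts,

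$$\sum_i\lambda_ip_i\ge b^2+\langle z,x\rangle-(z_T+\lambda_T)t_T-\omega z_T/100.$$

As $z_T\le1$ and $\lambda_T\le0.01$, we obtain $-\langle z,x+g\rangle\ge b^2-\sqrt T\,\omega/2$. With Eq. (19),

$$\begin{aligned}E(x)&=1+\|x\|^2+2\langle x,g\rangle-\|g\|^2-4f_0-2\langle z,x+g\rangle\\&\ge1+\|x\|^2-S/2+2b^2-\tfrac12b^2(1+\|x\|^2)\ \ge\ 1+b^2.\end{aligned}$$

Apply Lemma 13 with $D=(1+b^2)/4$. The resulting $f_1$ agrees with $f_0$, in value and gradient, whenever $|t_T|\le\omega/3$. It also vanishes for $\|x\|\ge2/\zeta\ge4$, since there $E(x)=\|x-z\|^2\ge9$. Its minimum $-D<-\varepsilon$ is attained at the unit vector $z$.

*Step 4: $T$ queries cannot distinguish $f_0$ from $f_1$.* Choose the frame uniformly at random. Call $x$ *$k$-blind* if $|t_j|\le\omega/3$ for all $j\ge k$. At such a point, $\ell_j<0$ for $j>k$. So both $f_0$ and $f_1$ have the value and gradient of

$$f^{(k)}=\frac1{200}\sum_{i\le k}p_i^2,$$

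which depends only on $u_1,\dots,u_k$.

Consider a reference run that answers query $k$ using $f^{(k)}$, for $k\le T$. Its state before query $k$ depends only on $u_1,\dots,u_{k-1}$. Given these vectors, $\mathbb Et_j^2\le\|x\|^2/(d-T)$ for each fixed $x$ and each $j\ge k$. By Chebyshev's inequality, $x$ fails to be $k$-blind with probability at most

$$q:=\frac{9T}{4(d-T)\zeta^2}=\frac{9T^2}{(d-T)b^4}=O(d^{-3/4}).$$

By Eq. (17), each of the two real runs ends within mean distance $2T\sqrt q=o(1)$ of the reference run. So for large $d$, no $T$-query algorithm distinguishes the two types with bounded error. This holds for any oracle whose answer is a function of the value and gradient.

*Step 5: the domains.* Choose $c_1,\dots,c_n$ at mutual distances greater than $4/\zeta$. Let

$$\Omega_1=\{c_1,\dots,c_n\},\qquad \Omega_2=\bigcup_jB(c_j,1).$$

For either domain, every well has radius one and contains some $c_j$, and the wells $B(c_j,1)$ are disjoint. So $\mathcal N=n$. Minimum finding solves the problem on $\Omega_1$ with $O(\sqrt n)$ queries.

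*Step 6: composition.* Fix a $\mathsf Q$-query algorithm for $\Omega_2$, with finite set $X$ of possible queries and outputs. Place at each $c_j$ a translate of some $f_0$ or $f_1$, with its own frame, and let $F$ be the sum. The supports are disjoint, so $F$ is 1-smooth.

If no copy has type $f_1$, then $F\ge0$. Otherwise $F$ attains its minimum $-D$ in $\Omega_2$, and the algorithm returns a point with $F<0$ with probability at least $2/3$.

Encode each copy as a string indexed by $\bigcup_j(X-c_j)$. Each symbol holds the rounded value, the rounded gradient, and a bit saying whether the exact value is negative. The alphabet is finite.

On these strings, let $H$ be the partial Boolean function that tests whether some such bit is set. Every $f_0$ has $H=0$. Every $f_1$ has $H=1$, because the algorithm finds a negative point when that copy is the only one of type $f_1$. By Step 4, the bounded-error quantum query complexity $Q(H)$ exceeds $T$.

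The algorithm, followed by one query at its output, computes $\mathrm{OR}_n\circ H$ with at most $2(\mathsf Q+1)$ string queries. Theorem 1.1 and Lemma 5.2 of Lee et al. (2011) give

$$Q(\mathrm{OR}_n\circ H)=\Omega\big(Q(\mathrm{OR}_n)\,Q(H)\big)$$

for every partial function $H$ with finite input alphabet and Boolean output. Since $Q(\mathrm{OR}_n)=\Theta(\sqrt n)$, we obtain $\mathsf Q+1=\Omega(\sqrt n\,T)$. For $d\ge d_0$, this is $\mathsf Q=\Omega(\sqrt n\log d)$. □
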